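\documentclass{article}
\usepackage[left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[square,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{collection}{Assumption Collection}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\II}{\mathscr{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}

\title{A Dichotomy for Noise Entropy Assumptions in Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assumptions on noise entropies can make causal discovery efficient on graphs of any shape. \citet{feigenbaum} recover a layering with quadratically many conditional entropy calls when these entropies are known or monotone. In this paper, we determine which other assumptions make discovery efficient. We classify every assumption that constrains how noise entropies compare along a causal order, passes to subsequences, and refers to at most finitely many known types of variables. A single parameter, the inversion width, decides the outcome. With $n$ variables, $t$ types and finite width $k$, the Markov equivalence class of a faithful model can be found with $n^{t+k+O(1)}$ calls, and in general this exponent is optimal up to the additive constant. Finite width also lets us learn networks of bounded in-degree from samples in polynomial time, without faithfulness. Under every assumption of infinite width, the first task needs $\Omega(2^{n/2})$ calls, and the second has no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.
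\end{abstract}

\section{Introduction}

Causal discovery infers a hidden graph from the distribution it generates. Most of the difficulty lies in ordering the variables: once causes are placed before effects, one independence test per pair reveals the edges. \citet{feigenbaum} showed that such an ordering, called a {\it layering} when ties are allowed, can be found with $O(n^2)$ calls to a conditional entropy oracle. Their algorithms, SOUR and SIR, repeatedly remove sources or sinks and work on graphs of any shape. In exchange, they assume that the noise entropies are either known or non-decreasing along directed paths.

In this paper, we ask what has to be assumed about the noise entropies. We let every variable carry one of $t$ known {\it types}, such as the instrument that measured it. An {\it assumption} is a set of permitted sequences of types and noise entropies along a causal order. An {\it inversion} is a pair of variables of the same type in which the earlier one is noisier. The {\it width} of an assumption is the largest number of disjoint inversions that it allows to straddle one point of the order. Our main result, Theorem \ref{thm:main}, covers every assumption that depends only on comparisons and passes to subsequences. There are two cases.
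\begin{itemize}
\item {\it The width is a finite number $k$.} Then $n^{t+k+O(1)}$ oracle calls recover the Markov equivalence class of any faithful model. Networks with bounded in-degree and bounded alphabets can be learned from samples in polynomial time, even without faithfulness.
\item {\it The width is infinite.} Then the first task needs $\Omega(2^{n/2})$ calls. The second is NP-hard under randomized reductions, already for in-degree four.
\end{itemize}
Thus no such assumption has intermediate oracle complexity, and dense oracle problems and sparse statistical problems share the same boundary.

The tractable side reaches well beyond monotonicity. Nothing needs to be known about how different types compare, although source removal then no longer knows which type holds the next source. Within a type, every variable may take part in an inversion, provided that few disjoint inversions overlap. The hard side also begins close to monotonicity. It includes the assumption that the noise entropies drop at most once, the assumption that they take only two values, and the assumption that they decrease. With no assumption on noise entropies, $\Omega(2^n)$ calls are necessary, so reading the entropy of every subset is optimal up to a constant factor.

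Section \ref{sec:prelims} fixes notation and defines the two tasks, and Section \ref{sec:assumptions} defines assumptions and their width. Section \ref{sec:bounds} shows that minimizing a penalized entropy separates the ancestors of a variable from its descendants. Sections \ref{sec:algorithms} and \ref{sec:lower} give the algorithms and lower bounds, which Section \ref{sec:dichotomy} combines. Section \ref{sec:conclusion} discusses what remains open.

\subsection{Related Literature}

Equal noise variances identify linear Gaussian models \citep{peters}. This condition and its relaxations lead to efficient source or sink removal \citep{ghoshal,chen,gaoding}, and \citet{gaoaragam} and \citet{feigenbaum} give entropic counterparts. These works provide sufficient conditions, some of which involve edge strengths as well as noise. We know of no earlier classification of noise assumptions by complexity. Our types come from \citet{wu}, who assume equal variances within known blocks, characterize the resulting equivalence classes, and evaluate a greedy search by simulation. Submodular minimization was used for causal ordering by \citet{wang}, in Gaussian chain graphs. Our enumeration of parametric minimizers is a multi-parameter variant of the method of \citet{eisner}.

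On the side of hardness, \citet{chickering} prove that large-sample structure learning is NP-hard when no assumption is made on the noise. \citet{zhang} and \citet{mones} prove exponential lower bounds for independence oracles by deleting one edge from a clique. We use the same graphs. An entropy oracle returns exact real numbers, however, so we must also construct distributions whose entropies agree and whose noise obeys the given assumption. For this we adapt the standard device of hiding one dependent set in a uniform matroid \citep{jensen}.

\section{Preliminaries}\label{sec:prelims}

\subsection{Graph Theory}\label{subsec:graphs}

Let $G$ be a DAG on a set $V$ of $n$ nodes. We write $Par(v)$, $Anc(v)$ and $Des(v)$ for the parents, ancestors and descendants of $v$; none of these sets contains $v$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ as $S+v$ and $S-v$. A {\it causal order} is a topological order. A {\it layering} is an ordered partition of $V$ in which every edge points to a strictly later part.

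Two DAGs are {\it Markov equivalent} if they have the same d-separations. A {\it v-structure} consists of two non-adjacent nodes and a common child. We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item Two DAGs are Markov equivalent iff they have the same adjacencies and v-structures \citep{verma}.
\item If $Z$ d-separates $u$ and $v$, then a common neighbor of $u$ and $v$ is a common child iff it lies outside $Z$ \citep{spirtes}.
\item From the adjacencies and v-structures of a DAG, a Markov equivalent DAG, and hence a layering of the latter, can be computed in polynomial time \citep{dor}.
\end{enumerate}

\subsection{Causality}

A {\it model} on $G$ makes each node a random variable $v=f_v(Par(v),N_v)$, where the noise variables $N_v$ are independent and take finitely many values. Each variable is then independent of its non-descendants given its parents. Each variable also has a type $\tau(v)\in\{1,\ldots,t\}$, which algorithms receive as input. Let $V_i$ be the set of variables of type $i$, let $n_i=|V_i|$, and put
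\[
K=\prod_{i=1}^t(n_i+1)\le (n+1)^t .
\]

We write $\HH$ for entropy and $\II$ for mutual information, both in bits, and set $h_v=\HH(N_v)$. An oracle call returns $\HH(X|S)$ for chosen sets $X,S\subseteq V$. Entropy is submodular. A real-valued submodular function on $n$ elements can be minimized with $O(n^5)$ evaluations and $O(n^6)$ arithmetic operations \citep{orlin}. A model is {\it faithful} if every conditional independence among its variables corresponds to a d-separation.

\begin{definition}[the two tasks]
Both tasks allow randomized algorithms that succeed with probability at least $2/3$.
\begin{itemize}
\item \underline{Oracle discovery:} given the oracle of a faithful model, output a layering of some DAG that is Markov equivalent to $G$.
\item \underline{Sparse learning:} fix $d$ and $q$. The input is $\varepsilon\in(0,1)$ and independent samples from a model, faithful or not, with in-degree at most $d$ and at most $q$ values per variable. Output a DAG $G'$ of in-degree at most $d$ such that
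\[
loss(G'):=\sum_{v\in V}\HH(v|Par(v,G'))-\HH(V)\le\varepsilon .
\]
\end{itemize}
\end{definition}

The loss is the Kullback--Leibler divergence from the true distribution to the closest one that factorizes over $G'$. Theorem \ref{thm:main}.3 shows that the first task has to allow for Markov equivalence.

\section{Assumptions}\label{sec:assumptions}

We keep two standing assumptions of \citet{feigenbaum}.

\begin{collection}[global assumptions]
Every model satisfies the following for all $v\in V$.
\begin{enumerate}[label={\thecollection.\arabic*}]
\item \underline{Injective noise:} for each value of the parents, $f_v$ is one-to-one in $N_v$.
\item \underline{Non-constant noise:} $h_v>0$.
\end{enumerate}
\end{collection}

Injectivity gives $h_v=\HH(v|Par(v))$, and our algorithms use it for nothing else. They therefore apply to arbitrary Bayesian networks, with this identity as the definition of $h_v$. Next we define the objects to be classified.

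\begin{definition}[profiles and assumptions]
A {\it profile} is a finite sequence $((\tau_1,h_1),\ldots,(\tau_n,h_n))$ of types and positive numbers. An {\it assumption} is a set $\cA$ of profiles. A model {\it satisfies} $\cA$ if, along at least one causal order, its types and noise entropies form a profile in $\cA$. The assumption is {\it hereditary} if it is closed under taking subsequences. It is {\it ordinal} if it is closed under applying a strictly increasing map $(0,\infty)\to(0,\infty)$ to all entropies of a profile.
\end{definition}

\begin{definition}[inversion width]
An {\it inversion} of a profile is a pair of positions $l<r$ with $\tau_l=\tau_r$ and $h_l>h_r$. It {\it crosses the cut} $j$ if $l\le j<r$. The {\it width} of the profile is the largest number of pairwise disjoint inversions that cross a common cut. The width of an assumption is the supremum of the widths of its profiles.
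\end{definition}

With one type, width zero is exactly weak monotonicity along directed paths: in a monotone model, sort the variables by noise entropy and break ties by a causal order. Equal noise entropies within each type also give width zero. The width is at most $k$ if deleting $k$ variables removes all inversions, or if every inversion has $r-l\le k$. The three hard examples in the introduction are hereditary and ordinal, and have infinite width.

\begin{collection}[local assumptions]
The following are used only where stated, with $0\le k<n$.
\begin{enumerate}[label={\thecollection.\arabic*}]
\item \underline{Width at most $k$:} along some causal order, the profile of the model has width at most $k$.\label{as:width}
\item \underline{At most $k$ exceptions per variable:} for every $v$ there is a set $E_v\subseteq V-v$ with $|E_v|\le k$ such that $h_x\le h_y$ whenever $x\in Anc(v)\setminus E_v$ and $y\in Des(v)\setminus E_v$ have the same type.\label{as:local}
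\end{enumerate}
\end{collection}

Assumption \ref{as:width} implies Assumption \ref{as:local}. Indeed, the inversions that cross the cut just before $v$ form a bipartite graph with no matching of size $k+1$. By K\H{o}nig's theorem, $k$ variables cover all of them, and we take $E_v$ to be this cover without $v$.

\section{Entropy Bounds}\label{sec:bounds}

We start with the intuition. Suppose that a set $C$ is charged its joint entropy and is paid a reward $\lambda_y$ for each member $y$. An ancestor of $v$ can be added after its own parents at a charge of at most its noise entropy. The descendants of $v$ cost strictly more than their total noise entropy as long as $v$ is absent. If the rewards lie above the noise entropies of the ancestors and below those of the descendants, then the best set contains all of the former and none of the latter. This holds regardless of the rewards of all other variables.

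\begin{definition}[screens]
A set $C\subseteq V-v$ is a {\it screen} for $v$ if $Par(v)\subseteq C$ and $C\cap Des(v)=\emptyset$.
\end{definition}

The first part of the next theorem is Theorem 3.1 of \citet{feigenbaum}.

\begin{theorem}[entropy bounds]\label{thm:bounds}
Let $v\in V$ and $S\subseteq V-v$.
\begin{enumerate}[label={\thetheorem.\arabic*}]
\item If $Par(v)\subseteq S$, then $\HH(v|S)\le h_v$.\label{b:upper}
\item If $S\cap Des(v)=\emptyset$, then $\HH(v|S)\ge h_v$. The inequality is strict if, in addition, the model is faithful and $Par(v)\not\subseteq S$.\label{b:lower}
\item Let the model be faithful. Let $(\lambda_y)_{y\in V-v}$ satisfy $\lambda_y\ge h_y$ on $Anc(v)$ and $\lambda_y\le h_y$ on $Des(v)$. Then, for all sufficiently small $\gamma>0$, every minimizer of
\[
\HH(C)-\sum_{y\in C}(\lambda_y+\gamma)\qquad\text{over }C\subseteq V-v
\]
is a screen for $v$.\label{b:screen}
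\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item[1.1] Conditioning does not increase entropy, and $\HH(v|Par(v))=h_v$.
\item[1.2] Since $S$ consists of non-descendants, $\HH(v|S)\ge\HH(v|S\cup Par(v))=h_v$. If a parent $x$ lies outside $S$, faithfulness gives $\II(v;x|S)>0$, because adjacent nodes are never d-separated. Hence $\HH(v|S)>\HH(v|S+x)\ge h_v$.
\item[1.3] Choose $\delta>0$ below every positive number of the form $\HH(y|Z)-h_y$. Let $0<\gamma<\delta/n$, and let $C$ be a minimizer.

Suppose that $C$ misses an ancestor of $v$, and let $y$ be the first such ancestor in a causal order. Then $Par(y)\subseteq C$, so $\HH(y|C)\le h_y<\lambda_y+\gamma$. Adding $y$ lowers the objective, a contradiction.

Suppose that $D=C\cap Des(v)$ is non-empty. List it in causal order as $y_1,\ldots,y_m$, and put $Z_j=(C\setminus D)\cup\{y_1,\ldots,y_{j-1}\}$. No member of $Z_j$ is a descendant of $y_j$. Moreover, $y_1$ has a parent in $Des(v)+v$, and this parent is not in $Z_1$. By the chain rule and Theorem \ref{b:lower},
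\[
\HH(C)-\HH(C\setminus D)=\sum_{j=1}^m\HH(y_j|Z_j)\ge\delta+\sum_{y\in D}h_y>\sum_{y\in D}(\lambda_y+\gamma).
\]
Removing $D$ lowers the objective, again a contradiction.\qedhere
\end{enumerate}
\end{proof}

\section{Causal Layering Algorithms}\label{sec:algorithms}

\subsection{Oracle Discovery}

We do not know the rewards that Theorem \ref{b:screen} requires. Under Assumption \ref{as:local}, however, one number per type and one per exception describe them. We therefore compute a short list that contains a minimizer for every choice of these numbers.

Let $U\subseteq V$ be partitioned into non-empty blocks $U_1,\ldots,U_r$. For $C\subseteq U$ and $\theta\in\mathbb{R}^r$, define
\[
c(C)=(|C\cap U_1|,\ldots,|C\cap U_r|),\qquad F_\theta(C)=\HH(C)-\theta\cdot c(C),\qquad B=\prod_{i=1}^r\{0,\ldots,|U_i|\}.
\]
We call $c(C)$ the {\it count vector} of $C$. Each $F_\theta$ is submodular.

\begin{algorithm}[ht]
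\caption{ListMinimizers}\label{alg:list}
\begin{algorithmic}[1]
\REQUIRE Blocks $U_1,\ldots,U_r$, entropy oracle $\HH$
\ENSURE A family $\cF$ that contains a minimizer of every $F_\theta$
\STATE $\cF\gets$ all unions of blocks, including $\emptyset$
\FOR{$z\in B$}
\REPEAT
\STATE $\theta\gets$ a maximizer of $\varphi_z(\theta)=\theta\cdot z+\min_{C'\in\cF}F_\theta(C')$, by linear programming
\STATE $C\gets$ a minimizer of $F_\theta$ over all subsets of $U$, by submodular minimization
\STATE add $C$ to $\cF$ if $F_\theta(C)<\min_{C'\in\cF}F_\theta(C')$
\UNTIL{no set was added}
\ENDFOR
\RETURN $\cF$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:list}
Algorithm \ref{alg:list} performs at most $2|B|$ submodular minimizations and returns at most $|B|$ sets. For every $\theta^*\in\mathbb{R}^r$, one of these sets minimizes $F_{\theta^*}$.
\end{lemma}

\begin{proof}
The count vectors of the initial sets are the corners of $B$. Hence $z=\sum_C\alpha_Cc(C)$ is a convex combination of them, and $\varphi_z(\theta)\le\sum_C\alpha_C\HH(C)$ for all $\theta$. The linear program therefore has an optimum.

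Every member of $\cF$ has the least entropy among sets with its count vector. An initial set is the only set with its count vector, and an added set minimizes some $F_\theta$. The test in line 6 can thus succeed only for a count vector not yet represented in $\cF$. So $|\cF|\le|B|$, at most $|B|$ iterations add a set, and exactly $|B|$ do not.

Now let $C^*$ minimize $F_{\theta^*}$, and consider the last iteration for $z=c(C^*)$. In that iteration $\cF$ contains a minimizer of $F_\theta$, so
\[
\varphi_z(\theta^*)\le\varphi_z(\theta)\le\theta\cdot z+F_\theta(C^*)=\HH(C^*).
\]
Subtracting $\theta^*\cdot z$ gives $\min_{C\in\cF}F_{\theta^*}(C)\le F_{\theta^*}(C^*)$.
\end{proof}

Algorithm \ref{alg:oracle} uses the listed sets as conditioning sets. It never needs to decide which of them are screens.

\begin{algorithm}[ht]
\caption{Oracle Discovery}\label{alg:oracle}
\begin{algorithmic}[1]
\REQUIRE Variables $V$ with types, integer $k$, entropy oracle $\HH$
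\ENSURE The Markov equivalence class of $G$, and a layering of one of its members
\STATE mark all pairs of variables as adjacent
\FOR{$v\in V$ and $E\subseteq V-v$ with $|E|=k$}
\STATE partition $V-v$ into the singletons of $E$ and the non-empty sets $V_i\setminus(E+v)$
\STATE $\cF\gets$ the output of Algorithm \ref{alg:list} on these blocks
\FOR{$C\in\cF$ and $u\in V-v$ with $\HH(v|C-u)=\HH(v|C+u)$}
\STATE mark $u,v$ as non-adjacent, and set $Sep(\{u,v\})\gets C-u$
\ENDFOR
\ENDFOR
\STATE record $u\to w\leftarrow v$ for all non-adjacent $u,v$ and all common neighbors $w\notin Sep(\{u,v\})$
\RETURN the adjacencies, the recorded v-structures, and a layering obtained by (F3)
\end{algorithmic}
\end{algorithm}

\begin{theorem}[correctness and cost of Algorithm \ref{alg:oracle}]\label{thm:oracle}
On every faithful model that satisfies Assumption \ref{as:local}, Algorithm \ref{alg:oracle} is correct and makes $O(n^{k+6}K)$ oracle calls, with an absolute implied constant. For fixed $t$ and $k$, it performs polynomially many arithmetic operations.
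\end{theorem}

\begin{proof}
Fix $v$, and consider an iteration with $E\supseteq E_v$. In each block, no ancestor of $v$ is noisier than a descendant of $v$. This is trivial for singletons and is Assumption \ref{as:local} for the other blocks. We can thus choose rewards that are constant on blocks and satisfy the hypothesis of Theorem \ref{b:screen}. Adding $\gamma$ keeps them constant on blocks. By Lemma \ref{lem:list}, $\cF$ contains a screen for $v$.

The test in line 5 holds iff $u$ and $v$ are independent given $C-u$. By faithfulness, every recorded set is a d-separator, and no adjacent pair is marked as non-adjacent. Conversely, let $u,v$ be non-adjacent, named so that $u\notin Des(v)$. If $C$ is a screen for $v$, then so are $C-u$ and $C+u$. Both entropies in line 5 then equal $h_v$, by Theorems \ref{b:upper} and \ref{b:lower}. Hence the adjacencies are correct, and (F1)--(F3) give the rest.

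There are $n\binom{n-1}{k}$ iterations, each with $|B|\le2^kK$ and $O(n^5|B|)$ calls. Since $2^k\binom{n-1}{k}\le2n^k$, the total is $O(n^{k+6}K)$. Each linear program has at most $t+k+1$ variables and $|B|$ constraints. In fixed dimension, it can be solved with $O(|B|)$ arithmetic operations \citep{megiddo}.
\end{proof}

The same proof gives three extensions.
\begin{itemize}
\item Assumption \ref{as:local} may be imposed on $h_y-o_y$, for known offsets $o_y$. Subtract $\sum_{y\in C}o_y$ from $\HH(C)$ in Algorithm \ref{alg:list}. This covers known noise entropies, even when $k$ of the supplied values are wrong and we do not know which.
\item Finite differential entropies may replace entropies. For Gaussians, $\HH(C)=\frac12\log\det(2\pi e\Sigma_C)$. Polynomially many determinants thus give the Markov equivalence class of any faithful model of \citet{wu} with a fixed number of blocks.
\item If $C$ is a screen for $v$, then $Par(v)$ consists of the $u\in C$ that fail the test in line 5. So each listed set yields a candidate parent set, and one more call gives the entropy of $v$ conditional on it. The proof applies to every equivalent DAG whose own conditional entropies satisfy a given assumption of width at most $k$, so all of its parent sets are candidates. These calls therefore determine exactly which equivalent DAGs satisfy the assumption. If only $G$ does, they determine $G$.
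\end{itemize}

\subsection{Sparse Learning}

Samples give us only approximate entropies of small sets, and without faithfulness, independence tests do not reveal adjacencies. We therefore take a different route. We build a polynomial family of sets by running source removal with a few variables forced in and a few held out. We then run the usual dynamic program over subsets \citep{silander} on this family alone.

Let $\eta=\varepsilon/(3n)$. For $|Z|\le d$, let $\widehat{\HH}(y|Z)$ be the empirical conditional entropy. Fix $d$ and $q$. By Hoeffding's inequality and the H\"older continuity of $x\log x$ on $[0,1]$, polynomially many samples in $n/\varepsilon$ make all these estimates accurate to within $\eta$ with probability at least $2/3$. For $y\notin A$, define
\[
cost(y|A)=\min\{\widehat{\HH}(y|Z):Z\subseteq A,\ |Z|\le d\}.
\]
This quantity is non-negative and does not increase as $A$ grows.

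Let $\Gamma$ be the set of multiples of $\eta$ in $[0,\log q+2\eta]$. Given $O\subseteq V$ and $\theta\in\Gamma^t$, call $A$ {\it closed} if no $y\notin A\cup O$ has $cost(y|A)\le\theta_{\tau(y)}$. The procedure $Grow(A,O,\theta)$ appends such variables to $A$ one at a time until the set is closed. By monotonicity of the cost, its result is contained in every closed superset of $A$. The {\it price} of an appended variable is its cost at the moment it is appended.

\begin{algorithm}[ht]
\caption{Sparse Learning}\label{alg:sparse}
\begin{algorithmic}[1]
\REQUIRE Variables $V$ with types, integer $k$, estimates $\widehat{\HH}$
\ENSURE A DAG of in-degree at most $d$ and loss at most $\varepsilon$
\STATE $\mathcal{D}\gets\{\emptyset\}\cup\{Grow(I,O,\theta):|I|,|O|\le k,\ \theta\in\Gamma^t\}$
\FOR{$D\in\mathcal{D}$, $x\in V$, $O\subseteq V$ with $|O|\le k$, and $\theta\in\Gamma^t$}
\STATE starting from $D$, append $x$ if it is absent, and then compute $D'=Grow(D+x,O,\theta)$
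\STATE if $D'\in\mathcal{D}$, create an arc $D\to D'$ whose length is the total price of the appended variables
\ENDFOR
\STATE find a shortest path from $\emptyset$ to $V$
\RETURN the DAG that gives each variable the parent set attaining its price on this path
\end{algorithmic}
\end{algorithm}

\begin{theorem}[correctness and cost of Algorithm \ref{alg:sparse}]\label{thm:sparse}
Fix $t,k,d,q$. Under Assumption \ref{as:width}, Algorithm \ref{alg:sparse} solves sparse learning with time and sample size polynomial in $n/\varepsilon$.
\end{theorem}

\begin{proof}
There are polynomially many sets and arcs, which gives the time bound. Assume that all estimates are accurate to within $\eta$. Let $g_y\in\Gamma$ be $h_y+\eta$ rounded up to a multiple of $\eta$. We construct a path from $\emptyset$ to $V$ on which each $y$ has price at most $g_y$. This suffices: since $\sum_yh_y=\HH(V)$, the output then has loss at most $\sum_y(g_y+\eta-h_y)\le3n\eta=\varepsilon$.

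Let $v_1,\ldots,v_n$ be a causal order of width at most $k$, and let $A_j=\{v_1,\ldots,v_j\}$. If $m=|A_j\cap V_i|$ is positive, let $\theta^j_i$ be the $m$-th smallest value of $g$ on $V_i$, counted with multiplicity. Otherwise let $\theta_i^j=0$. These thresholds are non-decreasing in $j$. Put
\[
I_j=\{y\in A_j:g_y>\theta^j_{\tau(y)}\},\qquad O'_j=\{y\notin A_j:g_y<\theta^j_{\tau(y)}\}.
\]

{\it Both sets have size at most $k$.} A type with $m=0$ contributes to neither, so let $m\ge1$. At least $m$ members of $V_i$ have $g\le\theta_i^j$, so at least $|I_j\cap V_i|$ of them lie outside $A_j$. Pair these with the members of $I_j\cap V_i$. Because $g_x>g_y$ implies $h_x>h_y$, doing this for every type produces $|I_j|$ disjoint inversions across the cut $j$. Similarly, fewer than $m$ members of $V_i$ have $g<\theta^j_i$. So at least $|O'_j\cap V_i|$ members of $A_j\cap V_i$ have $g\ge\theta_i^j$, which produces $|O'_j|$ disjoint inversions across that cut.

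{\it The path.} Define $D_0=\emptyset$, $O_j=O'_j\setminus D_{j-1}$ and $D_j=Grow(D_{j-1}+v_j,O_j,\theta^j)$. Then $A_j\subseteq D_j$, $D_j\cap O_j=\emptyset$ and $D_n=V$. If $v_j$ is appended at the start of step $j$, its parents are already present, so its price is at most $h_{v_j}+\eta\le g_{v_j}$. If $Grow$ appends $y$ in step $j$, then $y$ lies outside $A_j$, $D_{j-1}$ and $O_j$, and hence outside $O'_j$. Its price is then at most $\theta^j_{\tau(y)}\le g_y$.

{\it The path stays in $\mathcal{D}$.} Let $D=Grow(I_j,O_j,\theta^j)\in\mathcal{D}$. We show that $D_j=D$. The set $D_j$ contains $I_j$ and is closed for $(O_j,\theta^j)$, so $D\subseteq D_j$. Suppose that the inclusion is strict, and let $y$ be the first variable appended along the path that lies in $D_j\setminus D$. If $Grow$ appended $y$, then its price is at most $\theta^j_{\tau(y)}$, since thresholds do not decrease. Otherwise $y\in A_j\setminus I_j$, and its price is at most $g_y\le\theta^j_{\tau(y)}$. Every variable appended before $y$ lies in $D$, so $cost(y|D)\le\theta^j_{\tau(y)}$. As $y\notin D\cup O_j$, this contradicts the fact that $D$ is closed.
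\end{proof}

\section{Lower Bounds}\label{sec:lower}

We assemble hard models from independent {\it components} of two kinds. In a {\it shared} component, some variables each hold a copy of one random value, and the remaining variables have a constant coordinate. It is {\it private} if it has one holder. In a {\it linear} component, each coordinate is a linear function of one uniformly random vector over a prime field. A variable is the tuple of its coordinates in all components, so entropies and mutual informations add over components. A shared component can be given any positive entropy.

\begin{lemma}\label{lem:realize}
Let the variables be assembled in this way. Suppose that, along a causal order of a DAG $G$, each variable is independent of its predecessors given its parents. Then some model on $G$ with injective noise generates the distribution, and $h_v$ is the entropy of $v$ given its predecessors.
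\end{lemma}

\begin{proof}
In each component, the coordinate of $v$ is either independent of the coordinates of its predecessors or a function of them. In the latter case it is a function of the coordinates of its parents, because the assumed conditional independence holds in every component separately. Let $N_v$ consist of the coordinates of the former kind. Then $v$ consists of $N_v$ and a function of $Par(v)$. Each $N_v$ is a function of $v$ and is independent of the predecessors of $v$, so the noise variables are independent.
\end{proof}

\subsection{Oracle Discovery}

Let $U$ be a set of $m\ge2$ variables, let $a,b\in U$ be distinct, and put $W=U\setminus\{a,b\}$. The next lemma plants one conditional independence while changing the entropy of only one set.

\begin{lemma}\label{lem:plant}
There are a prime $p$, a function $\HH_0(Z)$ that depends only on $|Z|$ and $|Z\cap\{a,b\}|$, and distributions $P_S$ on $U$ for all $S\subseteq W$, assembled from components, such that under $P_S$:
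\begin{enumerate}
\item $\HH(Z)=\HH_0(Z)$ for $Z\ne S+a$, and $\HH(S+a)=\HH_0(S+a)-\log p$.
\item For distinct $x,y\notin Z$, we have $\II(x;y|Z)=0$ iff $\{x,y\}=\{a,b\}$ and $Z=S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $p>2^m$. For each $\ell=1,\ldots,m-1$, assign vectors of $\mathbb{F}_p^\ell$ to the variables one at a time. Choose each vector outside the span of every set of at most $\ell-1$ earlier vectors. This is possible because fewer than $p$ proper subspaces cannot cover the space. Make one exception: for $\ell=|S|+1$, begin by giving independent vectors to $S$ and their sum to $a$, and then continue by the same rule.

By induction, every set of at most $\ell$ variables has independent vectors, except for $S+a$ when $\ell=|S|+1$. Every larger set contains a non-exceptional subset of size $\ell$. Hence $Z$ has rank $\min(|Z|,\ell)$, except that the exceptional set has rank $\ell-1$.

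The $\ell$-th linear component gives each variable the inner product of its vector with a uniform element of $\mathbb{F}_p^\ell$. Entropy in this component is rank times $\log p$. In addition, let every pair of variables other than $\{a,b\}$ share its own fair bit. This proves the first claim, with
\[
\HH_0(Z)=\log p\sum_{\ell=1}^{m-1}\min(|Z|,\ell)+\#\{\text{pairs other than $\{a,b\}$ that meet $Z$}\}.
\]

For $\{x,y\}\ne\{a,b\}$, their shared bit gives $\II(x;y|Z)\ge1$. For $Z\subseteq W$, only the term $\ell=|Z|+1$ contributes to
\[
\HH_0(Z+a)+\HH_0(Z+b)-\HH_0(Z)-\HH_0(Z+a+b)=\log p .
\]
Among these four sets, only $Z+a$ can equal $S+a$. So $\II(a;b|Z)$ is zero for $Z=S$ and is $\log p$ otherwise.
\end{proof}

Order $U$ by listing $S$, then $a$, then $b$, then $W\setminus S$. Let $G_S$ be the DAG that joins every pair in $U$ except $\{a,b\}$ and directs the edges by this order. Variables outside $U$ are isolated. A {\it padding} is a collection of further components that does not depend on $S$: a private one for every variable of $V$, and possibly some shared among members of $W$.

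\begin{lemma}\label{lem:needle}
With any padding, $P_S$ is generated by a faithful model on $G_S$. For any family $\cS$ of subsets of $W$ and any fixed assignment of types, oracle discovery on the models with $S\in\cS$ needs at least $|\cS|/3-1/2$ calls.
\end{lemma}

\begin{proof}
The padding adds nothing to $\II(a;b|Z)$, lowers no mutual information, and leaves each variable outside $U$ independent of the rest. Lemma \ref{lem:realize} therefore gives a model on $G_S$, and the private components make its noise non-constant. By Lemma \ref{lem:plant}, every conditional independence between two single variables is a d-separation of $G_S$. Independence of two sets implies independence of each pair of their members, and d-separation of all such pairs is d-separation of the sets. So the model is faithful.

By (F1), in any DAG equivalent to $G_S$ the members of $W\setminus S$ are common children of $a$ and $b$, and each member of $S$ is a parent of $a$ or $b$. In a layering of that DAG, $S$ is thus the set of members of $W$ that precede the later of $a$ and $b$. So an output is correct for at most one $S$.

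Fix the random choices of an algorithm that makes at most $Q$ calls. Answer up to $Q$ calls using $\HH_0(Z\cap U)$ plus the entropy of the padding in place of $\HH(Z)$. Each call is a difference of two joint entropies, so the calls involve at most $2Q$ sets. For all but $2Q$ choices of $S$, the true oracle gives the same answers and the algorithm behaves identically. It therefore succeeds on at most $2Q+1$ models. Averaging over its random choices gives $2Q+1\ge\frac23|\cS|$.
\end{proof}

These models also satisfy the directed-faithfulness assumption of \citet{feigenbaum}, since every descendant of $v$ holds a bit of $N_v$.\footnote{That paper alternatively assumes that $f_v$ is jointly injective in the noise and any one parent. Under that condition no assumption on noise entropies is needed. A non-sink is determined by a child and the other parents of that child, so sinks are exactly the variables with positive entropy given all the others.}

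\begin{theorem}[lower bounds for oracle discovery]\label{thm:lower}
\leavevmode
\begin{enumerate}[label={\thetheorem.\arabic*}]
\item Take any profile of width $k\ge2$ and multiply its entropies by a sufficiently large constant. Under the assumption consisting of this one profile, oracle discovery needs at least $2^{k-2}/3-1/2$ calls.\label{l:any}
\item Let the types have sizes $n_1\ge k+2$ and $n_2,\ldots,n_t$. Under Assumption \ref{as:width}, oracle discovery needs at least $\frac13\binom{n_1-2}{k}\prod_{i\ge2}(n_i+1)-\frac12$ calls.\label{l:tight}
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item[4.1] Take $k$ disjoint inversions across one cut. Let $\alpha$ be their last left position and $\beta$ their first right position. Keep $k-2$ inversions $(l_i,r_i)$ that use neither, so that $l_i<\alpha<\beta<r_i$. Create variables $a$ and $b$ for the positions $\alpha$ and $\beta$, two {\it twins} for each $(l_i,r_i)$, and an isolated variable for every other position. Each variable takes the type of its position, which is unambiguous because $\tau_{l_i}=\tau_{r_i}$.

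Let $W$ be the set of twins, and let $\cS$ consist of the $2^{k-2}$ sets that contain one twin from each pair. Given $S\in\cS$, put the twin in $S$ at position $l_i$ and the other at position $r_i$. Let $g_j$ be the entropy under $P_S$ of the variable at position $j$ given its predecessors, with $g_j=0$ for isolated variables. By Lemma \ref{lem:plant}, $g_j$ does not depend on $S$.

For large $s$, the numbers $e_j=sh_j-g_j$ are positive and satisfy $e_{l_i}>e_{r_i}$. Give each twin of pair $i$ a private component of entropy $e_{r_i}$, and let the two share a component of entropy $e_{l_i}-e_{r_i}$. Give the variable at any other position $j$ a private component of entropy $e_j$. This is a padding. The shared component counts toward the noise of whichever twin comes first, so for every $S$ the noise entropy at position $j$ is $sh_j$. Lemma \ref{lem:needle} applies.

\item[4.2] Take $U=V$ and number the variables of each type $1,2,\ldots$. Let $a$ and $b$ be the first two variables of type 1. Let $M$ exceed the entropy of every single variable under every $P_S$, and give each variable numbered $j$ a private component of entropy $jM$. Its noise entropy then lies in $[jM,(j+1)M)$.

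Let $\cS$ consist of all sets formed from $k$ variables of type 1 other than $a,b$, together with an initial segment of each other type. List both $S$ and $W\setminus S$ by increasing number. Every inversion then involves one of the $k$ chosen variables of type 1, so the width is at most $k$. Lemma \ref{lem:needle} applies.\qedhere
\end{enumerate}
\end{proof}

For fixed $t,k$ and types of equal size, Theorem \ref{l:tight} gives $\Omega(n^{t+k-1})$ calls, against the $O(n^{t+k+6})$ of Theorem \ref{thm:oracle}. For $k=0$, the two theorems show that the complexity is $K$ up to a fixed power of $n$, however many types there are. Taking $n_1=2$ and all other types to be singletons gives the bound $\Omega(2^n)$ stated in the introduction.

\subsection{Sparse Learning}

Call a sequence {\it homogeneous} if it is strictly increasing, constant or strictly decreasing. We refer to these three options as {\it shapes}.

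\begin{lemma}\label{lem:blocks}
Let $\cA$ be hereditary and ordinal, with infinite width. There are a type and two shapes such that $\cA$ contains every profile of the following form. All entries have that type, a block of the first shape is followed by a block of the second shape, and every entropy in the first block exceeds every entropy in the second.
\end{lemma}

\begin{proof}
For every $L$, some profile in $\cA$ has $2L$ disjoint inversions of a single type across one cut. Sort them by the entropy at their left position. The left entropies of the top $L$ inversions exceed the right entropies of the other $L$. By Ramsey's theorem, each of these two groups has a homogeneous subsequence whose length tends to infinity with $L$. Some choice of type and shapes occurs for infinitely many $L$. Heredity then gives all block lengths, and ordinality gives all values.
\end{proof}

\begin{theorem}[hardness of sparse learning]\label{thm:hard}
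Let $\cA$ be hereditary and ordinal, with infinite width. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm solves sparse learning under $\cA$ with $d=4$, $q=2^{15}$ and $\varepsilon=1/2$.
\end{theorem}

\begin{proof}
We reduce from the following NP-complete problem \citep{gonzalez,moore}. There are $m$ Boolean unknowns. Each clause consists of three distinct unknowns, and each unknown lies in exactly three clauses. A solution makes exactly one unknown true in every clause.

{\it Construction.} A {\it token} is a shared fair bit. An {\it anchor} consists of seven variables $x_1,\ldots,x_6,r$. Join every two of the $x_i$ except $x_5,x_6$, and join $r$ to $x_3,x_4,x_5,x_6$. Each joined pair shares its own token. Thus $r$ has four neighbors and every $x_i$ has at least five. The variable $r$ also holds one {\it output token}. Each output token below comes from a separate anchor. Let $z_0$ be an output token, and let $z_1,\ldots,z_{m+1}$ be further tokens. Create the following variables.
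\begin{itemize}
\item For each unknown $i$, twins $u_i$ and $\bar u_i$. Both hold $z_{i-1}$, $z_i$ and the same three additional output tokens.
\item A {\it hub}, which holds $z_m$, $z_{m+1}$ and three output tokens.
\item For each clause, a {\it positive checker}. It holds $z_{m+1}$, one output token, and, for each $i$ in the clause, a token shared only with $u_i$.
\item For each clause, a {\it negative checker}. It holds $z_{m+1}$, two output tokens, and, for each $i$ in the clause, a token shared only with $\bar u_i$.
\end{itemize}
Given an order of the variables, a token of $v$ is {\it old} if a predecessor of $v$ holds it, and {\it new} otherwise. The order is {\it valid} if, for every $v$, at most four predecessors together hold all old tokens of $v$.

{\it A valid order yields a solution.} The last variable of an anchor must be $r$, since any other would need five predecessors. Its four neighbors are all needed and none holds the output token, so $r$ is the first holder of that token.

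Let $e_i$ be the earlier twin of pair $i$, and let $e_{m+1}$ be the hub. We claim that $e_i$ is the first holder of $z_i$. By induction, $z_{i-1}$ is old at $e_i$, and so are its three additional output tokens. These four tokens require four different predecessors, none of which holds $z_i$. So $z_i$ is new at $e_i$, as claimed. It follows that $e_1,\ldots,e_{m+1}$ appear in this order and precede every checker.

Declare $i$ true iff $e_i=\bar u_i$. No other variable holds two tokens of a given checker, so a checker has at most four old tokens. For a positive checker, these include $z_{m+1}$, its output token, and one token per false unknown in the clause. For a negative checker, they include $z_{m+1}$, its two output tokens, and one token per true unknown. Each clause thus has at most two false unknowns and at most one true unknown, so we have a solution.

{\it A solution yields a valid order.} Let $e_i=\bar u_i$ if $i$ is true, and $e_i=u_i$ otherwise. List the anchors, each as $x_1,\ldots,x_6,r$, then $e_1,\ldots,e_m$, then the hub, then the checkers, and finally the remaining twins in order of $i$. An anchor variable has at most four earlier neighbors. Each $e_i$, the hub and each checker has exactly four old tokens. The tokens of a later twin are held by its twin and its three checkers. So the order is valid.

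The number of new tokens at each position does not depend on the solution. It is fixed and at most $5$ within an anchor, $4$ at each $e_i$ with $i\le m$, $1$ at the hub and at positive checkers, $2$ at negative checkers, and $0$ at later twins.

{\it Meeting the assumption.} Give all variables the type from Lemma \ref{lem:blocks}. Choose evenly spaced or constant rational targets of the second shape in $[1,2]$ for the last $m$ positions, and of the first shape in $[7,8]$ for all earlier positions. Suppose that the two positions of pair $i$ have targets $\alpha_i\in[7,8]$ and $\beta_i\in[1,2]$. Give each twin a private component of entropy $\beta_i$, and let the two share a component of entropy $\alpha_i-4-\beta_i\in[1,3]$. Give every other variable a private component whose entropy is its target minus its number of new tokens.

Realize an entropy $x$ by $\lfloor x\rfloor$ fair bits and one biased bit. A twin then holds at most $8+3+4$ bits and any other variable at most $6+9$, so $q=2^{15}$ suffices. The distribution is defined without reference to a solution. If a solution exists, take the valid order above, with the covering predecessors as parents. By Lemma \ref{lem:realize}, this gives a model of in-degree at most four whose noise entropies equal the targets. By Lemma \ref{lem:blocks}, it satisfies $\cA$.

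{\it The reduction.} The biases can be approximated to any inverse-polynomial accuracy in polynomial time, so we can simulate the learner's whole sample to within total variation $1/10$. Run the learner up to its time bound, and take a causal order of its output $G'$. By the chain rule,
\[
loss(G')=\sum_v\II\bigl(v;\text{predecessors of }v\,\big|\,Par(v,G')\bigr).
\]
Every component contributes a non-negative amount, and an old token of $v$ that no parent holds contributes $1$. So a loss of at most $1/2$ makes the order valid. We read off the assignment and accept iff it is a solution. Unsolvable instances are never accepted, and solvable ones are accepted with probability at least $2/3-1/10>1/2$.
\end{proof}

\section{The Dichotomy}\label{sec:dichotomy}

\begin{theorem}[classification of noise entropy assumptions]\label{thm:main}
Let $\cA$ be a hereditary ordinal assumption with $t$ types, and let $k\in\{0,1,\ldots,\infty\}$ be its width.
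\begin{enumerate}[label={\thetheorem.\arabic*}]
\item If $k<\infty$, then oracle discovery under $\cA$ can be solved deterministically with $O(n^{t+k+6})$ calls and polynomially many arithmetic operations. For all fixed $d$ and $q$, sparse learning under $\cA$ can be solved in time polynomial in $n/\varepsilon$.
\item If $k=\infty$, then oracle discovery under $\cA$ needs $\Omega(2^{n/2})$ calls. Sparse learning under $\cA$ with $d=4$ and $q=2^{15}$ has no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.
\item If $k>0$, then two faithful models that satisfy $\cA$ have the same types and distribution but no common layering. If $k=0$ and $t=1$, then $O(n^2)$ calls find a layering of the true graph of every faithful model that satisfies $\cA$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item[6.1] Apply Theorems \ref{thm:oracle} and \ref{thm:sparse}.
\item[6.2] By heredity, $\cA$ contains a profile of length $n$ and width $\lfloor n/2\rfloor$ for every $n$. By ordinality, it contains all rescalings of this profile. Apply Theorems \ref{l:any} and \ref{thm:hard}.
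\item[6.3] If $k>0$, then $\cA$ contains a profile $((i,h),(i,h'))$ with $h>h'$. Let two variables of type $i$ share a component of entropy $h-h'$, and give each a private component of entropy $h'$. By Lemma \ref{lem:realize}, either direction of the edge gives a faithful model with this profile.

For $k=0$ and $t=1$, run SOUR \citep{feigenbaum}: repeatedly remove a variable of least entropy given the set $A$ of removed variables. By induction, $A$ contains the ancestors of its members. If $y$ is not a source of the remaining graph, it has an ancestor $x$ that is one. Theorem \ref{thm:bounds} gives $\HH(y|A)>h_y\ge h_x\ge\HH(x|A)$, so only sources are removed.\qedhere
\end{enumerate}
\end{proof}

With one type, the theorem describes three regimes. At width zero, which is the monotonicity assumption of \citet{feigenbaum}, the true order can be found. At positive finite width the true order is no longer determined in general, but the equivalence class can still be found efficiently. At infinite width, even that takes exponentially many calls.

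The oracle bounds do not need heredity. For any ordinal assumption whose profiles of length $n$ have maximum width $k$, Theorems \ref{thm:oracle} and \ref{l:any} place the number of calls between $2^{k-2}/3-1/2$ and $O(n^{k+6}(n+1)^t)$.

\section{Conclusion}\label{sec:conclusion}

We classified the hereditary ordinal assumptions on noise entropies by the difficulty of learning under them. Such an assumption gives polynomial complexity exactly when it bounds the number of disjoint inversions, between variables of the same type, across any point of the causal order. This holds unconditionally for entropy oracles on faithful models of any shape. It also holds, provided $\mathrm{NP}\ne\mathrm{RP}$, for learning sparse networks from samples without faithfulness. Comparisons between different types play no role in the criterion.

The classification concerns assumptions on noise entropies alone, and conditions that also involve edge strengths or functional forms lie outside it. Our oracle lower bounds use alphabets that grow with $n$, and we do not know whether they persist under injective noise on a fixed alphabet. The additive constant in the exponent $t+k+O(1)$ also remains to be determined.

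\end{document}
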